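# An exact sampling algorithm for polytopes based on thermal billiards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm whose output is distributed *exactly* uniformly on a polytope in $\mathbb R^n$ defined by $m$ constraints. It needs no warm start and uses $\widetilde{\mathcal O}(mn^2+\min\{m^2n^{\omega-2},mn^3\})$ arithmetic operations in expectation, which is cubic when $m=\mathcal O(n)$. The Vaidya walk of Chen, Dwivedi, Wainwright and Yu reaches total-variation error $\delta>0$ from an $M$-warm start in $\mathcal O(m^{3/2}n^{\omega+1/2}\log(M/\delta))$ operations. Our result removes both the error and the warm start, at a cost that is also below the recent bounds for approximate samplers based on barrier functions. The algorithm is built from a billiard walk with randomized reflections. We prove that this walk converges pointwise, and then cancel the remaining bias with a Bernoulli factory.

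## 1 Introduction

Uniform points from a polytope are the basic input to algorithms for volume computation, integration and constrained inference. In high dimensions they are usually obtained by stopping a Markov chain after a prescribed number of steps, which leaves a bias. The classical exact methods, rejection from an enclosing body and triangulation, can take time exponential in the dimension.

A long line of work has reduced the cost of approximate sampling with tools from interior point methods. For a polytope in $\mathbb R^n$ with $m$ constraints, the Dikin walk [KN12] mixes in $\mathcal O(mn)$ steps from a warm start. The main theorem of Chen, Dwivedi, Wainwright and Yu [CDWY17] states that the Vaidya walk reaches total-variation error $\delta$ from an $M$-warm start in $\mathcal O(m^{1/2}n^{3/2}\log(\sqrt M/\delta))$ steps. More recent algorithms need $\widetilde{\mathcal O}(n^2)$ steps from a warm start [CK26, Lu26], or $\widetilde{\mathcal O}(m)$ steps from a cold start [GSTY26]. In all of them a step costs $\widetilde{\mathcal O}(mn^{\omega-1})$ operations, and the bound diverges as $\delta\to0$.

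In this paper we take $\delta=0$. Starting from a single interior point, our algorithm follows billiard trajectories for $\widetilde{\mathcal O}(n^2)$ collisions in expectation and returns an exactly uniform point. A collision costs $\mathcal O(m)$ operations once the inner products between constraints are known.

The proof has two main parts. The first shows that a billiard walk, run with a suitable schedule of step lengths, brings the *density* of its output within a constant factor of uniform at every point of a slightly shrunken polytope. The second is a filter that turns this constant-factor guarantee into exactness. The filter never evaluates a density or a volume, and it remains correct when the randomized estimates that feed it are wrong.

Section 2 fixes the setting and reviews earlier work. Section 3 describes the algorithm and states the results. Section 4 contains the proofs, except for one technical lemma that is proved in Appendix A. Section 5 discusses limitations and open questions.

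**Notation:** The polytope $\mathcal K=\{x\in\mathbb R^n: Ax\le b\}$ is bounded and has nonempty interior, $m>n\ge2$, and $\Pi$ is the uniform distribution on $\mathcal K$. The rows of $A$ are $a_i^\top$, and $s_i(x)=b_i-a_i^\top x$ is the $i$-th slack. We write $|x|$ for the Euclidean norm, $B(x,r)$ for a Euclidean ball, and $\omega<2.38$ for the exponent of matrix multiplication. The notation $\widetilde{\mathcal O}$ hides powers of $\log m$. For $\lambda\ge0$, the distribution $\Pi_\lambda$ has density proportional to $e^{-\lambda|x|^2/2}$ on $\mathcal K$, so that $\Pi_0=\Pi$. We set $\overline\Pi_\lambda=\Pi_\lambda\otimes\mathcal N(0,\mathbb I_n)$.

## 2 Background and problem setting

In this section we specify the model of computation, review known samplers, and recall two rounding results.

### 2.1 Approximate and exact sampling

A distribution $\mu_0$ is *$M$-warm* if $\mu_0\le M\,\Pi$. An interior point is *$s$-central* if it divides every chord through it in a ratio of at most $s$. A sampler is *exact* if it halts almost surely and its output has law $\Pi$.

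An exact sampler for a continuous law needs a real-number model. We charge one operation for each arithmetic step, comparison, evaluation of an elementary function, and draw of a uniform, exponential or Gaussian variable.

Our subroutines may *fail*, so the density of their output may have total mass less than one. A *$p$-coin* is a procedure that returns heads with probability $p$, independently on each call. The number $p$ need not be known. We use one Bernoulli factory.

**Fact 1** ([NP05, Hub16])**.** *If $p\le1/3$, a $2p$-coin can be simulated with $\mathcal O(1)$ expected flips of a $p$-coin.*

### 2.2 Sampling from polytopes

Table 1 lists the bounds most relevant to ours; [GSTY26] has a fuller list.

| **Algorithm** | **Output** | **Start** | **Iterations** | **Operations** |
|---|---|---|---|---|
| Dikin walk [KN12] | approximate | warm | $mn$ | $m^2n^{\omega}$ |
| Vaidya walk [CDWY17] | approximate | warm | $m^{1/2}n^{3/2}$ | $m^{3/2}n^{\omega+1/2}$ |
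| Weighted Dikin walk [CK26, Lu26] | approximate | warm | $n^2$ | $mn^{\omega+1}$ |
| Ball walk with rounding [JLLV26] | approximate | cold | $n^{7/2}$ | $mn^{3.69}$ |
| Functional localization [GSTY26] | approximate | cold | $m$ | $m^2n^{\omega-1}$ |
| **Theorem 1** | **exact** | **cold** | $n^2$ collisions | $mn^2+\min\{m^2n^{\omega-2},mn^3\}$ |

**Table 1.** Cost of one sample, up to logarithmic factors. The meaning of an iteration varies between rows, so the last column is the one to compare.

Exact sampling with Markov chains is best known through coupling from the past [PW96]. Göbel, Liu, Manurangsi and Pappik [GLMP24] convert rapid mixing on a finite state space into exact sampling by making the error exponentially small and occasionally running a brute-force correction. Closer to our approach, Lee, Doucet and Łatuszyński [LDL14] use Bernoulli factories to sample exactly from uniformly ergodic chains with an atom. For convex sets, samplers with pointwise but nonzero error appear in [MV22, KZ25]. We know of no earlier exact sampler for general polytopes with a cost comparable to the entries of Table 1.

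Most of our tools have a history.

- Billiard walks appear in [GP14], and their harmonic version for truncated Gaussians in [PP14]. Storing inner products between constraints is a standard way to implement them. Our reflection rule is the thermal wall of kinetic theory.
- Lemma 3 is an $L^2$ hypocoercivity estimate whose test function follows Dolbeault, Mouhot and Schmeiser [DMS15]. The square-root speed-up that it expresses is known for randomized Hamiltonian Monte Carlo [LW22], including on convex domains with specular reflection [EL24]. See also [LPST26] for reflected dynamics in the membership model.
- The use of the better isoperimetry of small sets goes back to Lovász and Kannan [LK99].
- Our proposal distribution is annealed importance sampling [Nea01] along a Gaussian cooling path [CV18].

Our contributions are the pointwise bound in Theorem 2 and the filter in Lemma 1 that combines these tools into an exact sampler.

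### 2.3 Rounding

We call $\mathcal K$ *$R$-rounded* if $B(0,1)\subseteq\mathcal K\subseteq B(0,R)$.

**Fact 2** ([NN94, LS19, FLPS22])**.** *Given an $s$-central point, one can deterministically compute affine coordinates in which $\mathcal K$ is $R$-rounded with $R=\widetilde{\mathcal O}(n)$, using $\widetilde{\mathcal O}(mn^{\omega-1/2}\log(2s))$ operations.*

This is path following for the Lee–Sidford barrier. The barrier has parameter $\nu=\widetilde{\mathcal O}(n)$, and its derivatives can be approximated in $\widetilde{\mathcal O}(mn^{\omega-1})$ operations. An approximate analytic center is reached in $\mathcal O(\sqrt\nu\log(\nu s))$ steps, and the Dikin ellipsoid there rounds $\mathcal K$ with ratio $\mathcal O(\nu)$.

**Fact 3** ([CCLY19])**.** *Given an interior point $c$, one can compute in $\widetilde{\mathcal O}(mn^2)$ operations weights $\zeta_i\ge0$ with $\sum_i\zeta_i=2n$ such that*

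$$G_c:=\sum_{i=1}^m\zeta_i\frac{a_ia_i^\top}{s_i(c)^2}\quad\text{satisfies}\quad a_i^\top G_c^{-1}a_i\le s_i(c)^2\ \text{ for all } i .$$

In the coordinates $z=G_c^{1/2}(x-c)$, the polytope therefore contains the unit ball. We call these the *coordinates centered at $c$*.

## 3 Thermal billiard walk and exact sampling

We first define the walk, then assemble the sampler from it, and finally state the guarantees.

### 3.1 Thermal billiard walk

Suppose that $B(0,1)\subseteq\mathcal K$. Scale the rows so that $|a_i|=1$, and hence $b_i\ge1$.

**Algorithm 1:** One step of the walk $\mathrm{TB}(\lambda,T)$ from the point $x$

1. Draw a velocity $v\sim\mathcal N(0,\mathbb I_n)$ and an exponential duration $\tau$ with mean $T$.
2. Move according to $\dot x=v$ and $\dot v=-\lambda x$.
3. On hitting facet $i$, draw a standard exponential variable $E$, set $v\leftarrow v-(a_i^\top v+\sqrt{2E})\,a_i$, and continue.
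4. Return the position at time $\tau$.

A collision thus keeps the tangential velocity and resamples the normal speed. Resampling lets us bound the number of collisions even far from equilibrium.

**Remark:** We store $Ax$ and $Av$ together with $x$ and $v$. Initializing them costs $\mathcal O(mn)$ per step. Between collisions each slack is an explicit linear or sinusoidal function of time, so the next collision is found in $\mathcal O(m)$ operations. A collision with facet $i$ is processed in $\mathcal O(m)$ operations, given the column $Aa_i$ of the Gram matrix $AA^\top$.

### 3.2 The exact sampler

**The sweep.** Let $\mathcal K$ be $R$-rounded. For $M\ge3$ and $\delta\in(0,1)$, put $k_0=\lceil\log M\rceil$. The *$(M,\delta)$-sweep* takes 20 steps of $\mathrm{TB}(0,4R/k)$ for each $k=k_0,k_0-1,\dots,1$. It then takes $\lceil10\log(8/\delta)\rceil$ steps of $\mathrm{TB}(0,4R)$. The *reversed sweep* applies the same kernels in the opposite order.

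**The mixer.** Let $\mathcal K^\circ=(1-1/n)\mathcal K$. Then $\Pi(\mathcal K^\circ)\ge1/4$, and $B(x,1/n)\subseteq\mathcal K$ for every $x\in\mathcal K^\circ$. From a point of $\mathcal K^\circ$, the *$\delta$-mixer* does the following:

1. Add a uniform point of $B(0,1/n)$.
2. Run the $((nR)^n,\delta)$-sweep and then the reversed sweep.
3. Add another uniform point of $B(0,1/n)$. Return the result if it lies in $\mathcal K^\circ$, and fail otherwise.

**The annealing passes.** These run in the coordinates centered at a point $c$. Set

$$q=\lceil 2e\log(2m)\rceil,\quad \overline V=6nq^2,\quad \eta=\frac{10^{-9}}{\overline V},\quad L=\Big\lceil\frac{2\log(2m)}\eta\Big\rceil,\quad \ell=\lceil10\log(3L^2)\rceil .$$

Put $\lambda_j=j\eta$, and let $\mathcal Q_j$ denote $\ell$ steps of $\mathrm{TB}(\lambda_j,\lambda_j^{-1/2})$.

- A *forward pass* draws $z_L\sim\Pi_{\lambda_L}$ and then $z_j\sim\mathcal Q_j(z_{j+1},\cdot)$ for $j=L-1,\dots,1$.
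- A *backward pass* starts from a given $z_1$ and draws $z_{j+1}\sim\mathcal Q_j(z_j,\cdot)$ for $j=1,\dots,L-1$.

The point $z_L$ is drawn by rejection from $\mathcal N(0,\mathbb I_n/\lambda_L)$, and each attempt succeeds with probability at least $1-me^{-\lambda_L/2}\ge1/2$. The *weight* of a pass in either direction is

$$W=\exp\Big(\frac\eta2\sum_{j=1}^L|z_j|^2\Big).$$

A pass is stopped, and fails, once it makes more than $50N_0$ collisions, where

$$N_0:=\ell\sum_{j=1}^{L-1}\Big[(2n+6)\lambda_j^{-1/2}+10^5\,\overline V\lambda_j^{1/2}\Big]=\widetilde{\mathcal O}(n^2).\tag{1}$$

**Algorithm 2:** Exact sampler

Round $\mathcal K$ using Fact 2, and use the mixer with $\delta=1/3$. Repeat the following trial independently until it produces an output.

1. Run the mixer from $0$ until it has returned $q$ points. Let $c$ be their average multiplied by $n/(n-1)$, and compute $G_c$.
2. Run a forward pass and call its weight $w$. If the pass fails, end the trial.
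3. Define two procedures.
   - *Proposal:* run a forward pass. If it does not fail and $z_1$ is a point of $\mathcal K^\circ$, return that point with probability $\min\{1,W/w\}$. Otherwise fail.
   - *Coin at $y$:* run a backward pass from $y$. If it does not fail, return heads with probability $\min\{1,w/W\}$. Otherwise return tails.
4. Apply the filter of Lemma 1 to the proposal, the coin and the mixer, with $\Omega=\mathcal K^\circ$ and $x_0=0$. If it returns a point $x$, output $\frac n{n-1}x$.

### 3.3 Bounds on the running time

Our main result is the following.

**Theorem 1.** *Given any polytope $\mathcal K$ and an $s$-central point, Algorithm 2 halts almost surely, and its output has law exactly $\Pi$. In expectation it makes $\widetilde{\mathcal O}(n)$ steps of the walk and $\widetilde{\mathcal O}(n^2)$ collisions, and it uses*

$$\widetilde{\mathcal O}\Big(mn^2\log(2s)+\min\{m^2n^{\omega-2},\,mn^3\}\Big)$$

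*operations.*

The proof is in Section 4.3. It relies on the next theorem, which is proved in Section 4.4.

**Theorem 2.** *Let $\mathcal K$ be $R$-rounded.*

*(a) If $\mu_0$ is $M$-warm, the law $\mu$ after the $(M,\delta)$-sweep satisfies $\chi^2(\mu\,\|\,\Pi)\le\delta$. The sweep has $\mathcal O(\log(M/\delta))$ steps. From an $M$-warm start, the sweep and the reversed sweep each make an expected number of collisions at most*

$$\mathcal O\Big(R\,(n+\log M)\log\frac{2\log M}{\delta}\Big).$$

*(b) From $x\in\mathcal K^\circ$, the output of the $\delta$-mixer has a density $H(x,\cdot)$ with respect to $\Pi$ such that*

$$H(x,y)=H(y,x)\quad\text{and}\quad|H(x,y)-1|\le\delta\qquad\text{for all }x,y\in\mathcal K^\circ .$$

In particular, a start with $\log M=\widetilde{\mathcal O}(n)$ needs only logarithmically more collisions than a start with constant $M$.

For a direct comparison with [CDWY17], we also state Theorem 1 under the hypothesis used there.

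**Corollary 1.** *From one draw of an $M$-warm distribution, an exactly uniform point can be generated with $\widetilde{\mathcal O}(mn^2\log(2M)+\min\{m^2n^{\omega-2},mn^3\})$ expected operations.*

*Proof.* Place the origin at the centroid, so that $\mathcal K\subseteq-n\mathcal K$. For $x\in(1-\epsilon)\mathcal K$ we have $\epsilon\mathcal K\subseteq\mathcal K-x\subseteq-(n+1)\mathcal K$, so $x$ is $(n+1)/\epsilon$-central. The draw lies outside $(1-\epsilon)\mathcal K$ with probability at most $Mn\epsilon$. Hence $\mathbb E\log(2s)=\mathcal O(\log(nM))$, and Theorem 1 applies. □

## 4 Analysis of the sampler

Section 4.1 gives a general method for removing bias, and Section 4.2 states three auxiliary lemmas. We deduce the two theorems in Sections 4.3 and 4.4, and then prove the lemmas.

### 4.1 A general method to remove the bias

**Lemma 1.** *Let $\Omega\subseteq\mathcal K$ satisfy $\Pi(\Omega)\ge1/4$, and let $x_0\in\Omega$. Suppose that we have the following procedures, each with expected cost at most $\mathsf c$ on every input.*

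*(i) A proposal whose output has density $\gamma\alpha_0$ on $\Omega$ with respect to $\Pi$, where $\gamma>0$ is a constant and $\alpha_0:\Omega\to[0,1]$.*

*(ii) For almost every $y\in\Omega$, an $\alpha_0(y)$-coin.*

*(iii) A mixer whose output from $x\in\Omega$ has density $H(x,\cdot)$ on $\Omega$ with respect to $\Pi$, where $H$ is symmetric and $2/3\le H\le4/3$.*

*Then there is a filter, with expected cost $\mathcal O(\mathsf c)$, that either fails or returns an exactly uniform point of $\Omega$. It uses no knowledge of $\gamma$, $\alpha_0$ or $H$. If the proposal succeeds with probability $p_0$, the filter succeeds with probability at least $p_0^2/(36\gamma)$.*

The proof is in Section 4.5.

The lemma explains why Algorithm 2 uses two coordinate systems. Exactness depends on the bounds in (iii), so the mixer runs in coordinates whose quality is guaranteed deterministically. Conditions (i) and (ii) hold however badly the annealing performs, so the annealing may use a random center that is only usually good.

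### 4.2 Some auxiliary results

Throughout this subsection, $B(0,1)\subseteq\mathcal K$. We write $(x_t,v_t)$ for the trajectory in Algorithm 1.

**Lemma 2.** *(a) If $(x_0,v_0)\sim\overline\Pi_\lambda$, the trajectory is almost surely defined for all times. It is stationary, and on each time interval its law is invariant under reversing time and negating the velocity. In particular, $\mathrm{TB}(\lambda,T)$ is reversible with respect to $\Pi_\lambda$.*

*(b) There is a finite constant $C_{\mathcal K,\lambda}$ such that, for the stationary trajectory and any measurable $\psi\ge0$ on $\partial\mathcal K$,*

$$\mathbb E\sum_{\text{collisions at }t\le\tau}|v_{t+}-v_{t-}|\,\psi(x_t)\le C_{\mathcal K,\lambda}\,T\int_{\partial\mathcal K}\psi\,dS .$$

*(c) If $x_0\sim\mu$ and $\mathrm{KL}(\mu\|\Pi_\lambda)\le\kappa$, the number $N$ of collisions in one step satisfies*

$$\mathbb EN\le T(2n+4\kappa)+\frac{\mathbb E|x_0|^2-\mathbb E|x_\tau|^2}{2T}.$$

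See Appendix A for the proof. The next lemma, proved in Section 4.6, describes the progress made in one step.

**Lemma 3.** *Let $P$ be the transition operator of $\mathrm{TB}(\lambda,T)$, and let $\|\cdot\|$ be the norm of $L^2(\Pi_\lambda)$. For every bounded $f$ there is a function $h\in H^1(\mathcal K)$, with the same mean as $f$ and nonnegative if $f$ is, such that*

$$10\|Pf\|^2\le9\|f\|^2+\|h\|^2-T^2\|\nabla h\|^2 .$$

The Poincaré constant of $\Pi_\lambda$ is at most $1/\lambda$ [BL76]. For an $R$-rounded body, that of $\Pi$ is at most $R^2$ [PW60]. Applying Lemma 3 to a function of mean zero shows that, for every $\mu$ with bounded density,

$$\chi^2(\mu P\,\|\,\Pi_\lambda)\le0.9\,\chi^2(\mu\,\|\,\Pi_\lambda)\quad\text{if } T\ge\lambda^{-1/2},\text{ or if }\lambda=0\text{ and }T\ge R.\tag{2}$$

The last lemma, proved in Section 4.7, concerns the annealing passes *without* the cap on collisions. Let $\mathbb F$ be the law of the entire trajectory of a forward pass. Let $\mathbb B$ be the law of the time-reversed trajectory of a backward pass started from $z_1\sim\Pi$.

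**Lemma 4.** *(a) There is a constant $Z>0$ such that $W\,d\mathbb F=Z\,d\mathbb B$.*

*(b) If $\mathbb E_\Pi|z|^2\le\overline V$, then $\|\mathbb F-\mathbb B\|_{\mathrm{TV}}\le0.005$, and the expected number of collisions under $\mathbb F$ is at most $N_0$.*

### 4.3 Proof of Theorem 1

We show that one trial is unbiased, succeeds with constant probability, and has small expected cost.

**Step (A): A trial is unbiased.** Condition on arbitrary values of $c$ and $w$. Let $\mathcal C$ be the event that a pass makes at most $50N_0$ collisions. Both $\mathcal C$ and $W$ are unchanged by time reversal. By Lemma 4(a),

$$\mathbf 1_{\mathcal C}\min\{1,W/w\}\,d\mathbb F=\frac Zw\,\mathbf 1_{\mathcal C}\min\{1,w/W\}\,d\mathbb B .$$

Take the marginal of $z_1$ on both sides. It follows that the proposal has density $\gamma\alpha_0$ on $\mathcal K^\circ$, where

$$\gamma=\frac Zw,\qquad\alpha_0(y)=\mathbb E_{\mathbb B}\big[\mathbf 1_{\mathcal C}\min\{1,w/W\}\ \big|\ z_1=y\big].$$

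The coin in Algorithm 2 is an $\alpha_0(y)$-coin, and Theorem 2(b) gives condition (iii) of Lemma 1. Any point returned by the filter is therefore uniform on $\mathcal K^\circ$, and its dilation by $n/(n-1)$ is uniform on $\mathcal K$. This holds for every $c$ and $w$, so it also holds unconditionally.

**Step (B): A trial succeeds with constant probability.** After dilation, the $q$ points in line 1 are independent, and each has density at least $1/2$ with respect to $\Pi$. Let $\bar s_i=\mathbb E_\Pi s_i$. Grünbaum's inequality [Grü60] gives $\Pi(s_i\ge\bar s_i)\ge1/e$. So with probability at least $1-m(1-\frac1{2e})^q\ge1/2$, for every $i$ at least one of the points has $s_i\ge\bar s_i$. On this event, $s_i(c)\ge\bar s_i/q$ for all $i$.

A nonnegative log-concave random variable has second moment at most twice its squared mean, so $\mathbb E_\Pi s_i^2\le2\bar s_i^2$. In the coordinates centered at $c$ we obtain

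$$\mathbb E_\Pi|z|^2=\sum_i\zeta_i\,\mathbb E_\Pi\Big(\frac{s_i(x)}{s_i(c)}-1\Big)^2\le2n(2q^2+1)\le\overline V .$$

Thus Lemma 4(b) applies, and $\mathbb E_{\mathbb F}|W/Z-1|=2\|\mathbb F-\mathbb B\|_{\mathrm{TV}}\le0.01$. Consider the event

$$\mathcal G=\{z_1\in\mathcal K^\circ\}\cap\{1/2\le W/Z\le3/2\}\cap\mathcal C .$$

Two applications of Markov's inequality give $\mathbb F(\mathcal G)\ge0.25-0.005-0.02-0.02\ge1/5$.

If the pass in line 2 lies in $\mathcal G$, then $\gamma\le2$ and $p_0\ge\mathbb F(\mathcal G)/3\ge1/15$. By Lemma 1, the trial succeeds with probability at least a universal constant.

**Step (C): Cost.** We have $R=\widetilde{\mathcal O}(n)$ and $\log (nR)^n=\widetilde{\mathcal O}(n)$. Both sweeps in the mixer start from $(nR)^n$-warm laws (see Section 4.4). By Theorem 2(a), a run of the mixer from any point of $\mathcal K^\circ$ has $\widetilde{\mathcal O}(n)$ steps and $\widetilde{\mathcal O}(n^2)$ expected collisions. It succeeds with probability at least $1/6$.

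Whatever $c$ is, a pass has at most $\ell L=\widetilde{\mathcal O}(n)$ steps and $\widetilde{\mathcal O}(n^2)$ collisions. A trial uses $\mathcal O(q)$ runs of the mixer and $\mathcal O(1)$ passes in expectation.

By the remark in Section 3.1, these steps and collisions cost $\widetilde{\mathcal O}(mn^2)$ operations, apart from the Gram columns. The same bound covers Fact 3 and the changes of coordinates. For the Gram columns we use the cheaper of two methods. Computing the whole Gram matrix in both coordinate systems costs $\mathcal O(m^2n^{\omega-2})$. Computing one column at each collision costs $\widetilde{\mathcal O}(mn^3)$.

The trials are independent and identically distributed. Hence the algorithm halts almost surely, its output has law $\Pi$, and by Wald's identity its expected cost is a constant times that of one trial. Adding the cost of Fact 2, and using $\omega<5/2$, completes the proof. □

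### 4.4 Proof of Theorem 2

**Part (a):** Since $\mathcal K\subseteq B(0,R)$, Bobkov's isoperimetric inequality [Bob99] bounds the boundary measure of every Borel set $S$ from below:

$$\Pi^+(S)\ge\frac1{2R}\,\Pi(S)\log\frac1{\Pi(S)} .$$

Let $h\ge0$ be Lipschitz with mean one, and set $\phi=(h-e^k)_+$. By Markov's inequality, the positive superlevel sets of $\phi$ have measure at most $e^{-k}$. The co-area inequality then gives

$$\frac k{2R}\|\phi\|^2\le\int|\nabla\phi^2|\,d\Pi\le2\|\phi\|\,\|\nabla h\| .$$

Since $h^2\le\phi^2+2e^kh$, we conclude that

$$\|h\|^2\le(4R/k)^2\|\nabla h\|^2+2e^k .$$

By approximation this holds for all nonnegative $h\in H^1(\mathcal K)$ of mean one. Lemma 3 now shows that, for a bounded probability density $f$, one step of $\mathrm{TB}(0,4R/k)$ satisfies

$$\|Pf\|^2\le0.9\|f\|^2+0.2\,e^k .$$

We have $3e\cdot0.9^{20}<1$. Therefore 20 such steps take a density with $\|f\|^2\le3e^{k+1}$ to one with squared norm at most $3e^k$.

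The initial density satisfies $\|f\|^2\le M\le e^{k_0}$. By induction, the squared norm after level $k=1$ is at most $3e$, so the $\chi^2$-divergence is less than 8. By (2) and $0.9^{10}\le1/e$, the remaining steps reduce it to at most $\delta$.

We next count collisions. Every step preserves $M$-warmness, so Lemma 2(c) applies throughout with $\kappa=\log M$. The mean durations $T_j$ of the steps satisfy

$$\sum_jT_j=\mathcal O\big(R\log(2k_0/\delta)\big).$$

The sequence $1/T_j$ is monotone in either order, and $\mathbb E|x|^2$ always lies in $[0,R^2]$. Summation by parts therefore bounds the sum of the last terms in Lemma 2(c) by $R^2\max_j(2T_j)^{-1}=Rk_0/8$. Adding the two contributions gives the claim.

**Part (b):** Let $\sigma_x$ be the density, with respect to $\Pi$, of the uniform law on $B(x,1/n)$. It satisfies $\sigma_x\le(nR)^n$. Let $\mathcal P$ denote the action of the sweep on densities. Each step is self-adjoint, so the reversed sweep acts as $\mathcal P^*$.

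Just before its last move, the mixer has density $\mathcal P^*\mathcal P\sigma_x$. After that move, its density at $y\in\mathcal K^\circ$ is

$$H(x,y)=\langle\mathcal P^*\mathcal P\sigma_x,\sigma_y\rangle=1+\langle\mathcal P\sigma_x-1,\ \mathcal P\sigma_y-1\rangle .$$

This expression is symmetric. Part (a) and the Cauchy–Schwarz inequality give $|H(x,y)-1|\le\delta$. □

### 4.5 Proof of Lemma 1

For $x\in\Omega$, define

$$\alpha(x)=\int_\Omega H(x,y)\,\alpha_0(y)\,\Pi(dy).$$

We can flip an $\alpha(x)$-coin: run the mixer from $x$ and flip the $\alpha_0$-coin at its output, counting failure as tails. Since $\int_\Omega\alpha_0\,d\Pi=p_0/\gamma$, condition (iii) gives

$$\frac{2p_0}{3\gamma}\le\alpha(x)\le\frac{4p_0}{3\gamma}\qquad\text{for all }x\in\Omega .\tag{3}$$

If $p_0=0$, the filter below fails at once, so assume $p_0>0$. By (3), the ratio $\rho(x):=\alpha(x_0)/(4\alpha(x))$ is at most $1/2$.

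The filter performs the following steps, and stops at the first failure or tails.

1. Draw $y$ from the proposal, and run the mixer from $y$ to obtain $x$.
2. Flip an $\alpha(x_0)$-coin.
3. Flip a $\rho(x)$-coin, and return $x$ on heads.

By the symmetry of $H$, the point $x$ has density $\gamma\alpha(x)$ after step 1. The returned point therefore has density

$$\gamma\alpha(x)\cdot\alpha(x_0)\cdot\rho(x)=\frac{\gamma\,\alpha(x_0)^2}4 ,$$

which does not depend on $x$. By (3) and $\Pi(\Omega)\ge1/4$, its total mass is at least $p_0^2/(36\gamma)$.

It remains to build the $\rho(x)$-coin. Repeat the following round until it stops.

- With probability $1/5$, flip an $\alpha(x_0)$-coin. If it shows heads, stop and report heads.
- With probability $4/5$, flip an $\alpha(x)$-coin. If it shows heads, stop and report tails.

This is the standard two-coin construction. It takes at most $5/\alpha(x_0)$ rounds in expectation and yields a $p$-coin with $p=\rho(x)/(1+\rho(x))\le1/3$. Moreover,

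$$\rho(x)=\frac p{1-p}=\sum_{j\ge1}2^{-j}(2p)^j .$$

So we draw $j$ with probability $2^{-j}$ and report heads if $j$ independent $2p$-coins all show heads. By Fact 1 this uses $\mathcal O(1)$ $p$-coins in expectation.

Step 3 thus has expected cost $\mathcal O(\mathsf c/\alpha(x_0))$. Because of step 2, it is reached with probability at most $\alpha(x_0)$. The total expected cost is $\mathcal O(\mathsf c)$. □

### 4.6 Proof of Lemma 3

Run the stationary trajectory, and define

$$F(x,v)=\mathbb E[f(x_0)\mid x_\tau=x,\ v_\tau=v],\qquad g(x)=\mathbb E[f(x_0)\mid x_\tau=x].$$

Reversibility gives $g=Pf$. All norms and inner products below are those of $L^2(\overline\Pi_\lambda)$. Conditional expectations are orthogonal projections, so

$$\|F-g\|^2\le\|f\|^2-\|g\|^2 .\tag{4}$$

Let $\mathcal L=\Delta-\lambda x^\top\nabla$, and let $h$ solve the Neumann problem

$$h-T^2\mathcal Lh=g\ \text{ in }\mathcal K,\qquad a_i^\top\nabla h=0\ \text{ on facet } i.$$

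The map $g\mapsto h$ preserves means and nonnegativity. Since $\mathcal K$ is convex, we have $h\in H^2(\mathcal K)$ and

$$\|\nabla^2h\|\le\|\mathcal Lh\|,\tag{5}$$

where the Hessian is measured in the Frobenius norm. For smooth convex domains (5) follows from the Bochner–Reilly formula, and it passes to all convex domains by approximation; see [Gri85, Section 3.2] and [DL04].

Let $\xi$ be a vector field that is smooth up to the boundary. During free flight, $v_t^\top\xi(x_t)$ has derivative $v^\top(\nabla\xi)v-\lambda x^\top\xi$. At a collision with facet $i$, it jumps by $|v_{t+}-v_{t-}|\,|a_i^\top\xi(x_t)|$ in absolute value.

Integrate this over $[0,\tau]$, multiply by $f(x_0)$, and take expectations. The term at time zero vanishes because $v_0$ is centered and independent of $x_0$. Since $\tau$ is exponential, every process $Y$ independent of $\tau$ with $\mathbb E|Y_\tau|<\infty$ satisfies

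$$\mathbb E\int_0^\tau Y_t\,dt=T\,\mathbb EY_\tau .\tag{6}$$

Writing $\xi_\perp$ for the normal component of $\xi$ on the boundary, Lemma 2(b) yields

$$\Big|\langle F,v^\top\xi\rangle-T\big\langle F,\ v^\top(\nabla\xi)v-\lambda x^\top\xi\big\rangle\Big|\le C_{\mathcal K,\lambda}\,T\sup|f|\int_{\partial\mathcal K}|\xi_\perp|\,dS .$$

Now let $\xi\to\nabla h$ in $H^1(\mathcal K)$. The right side tends to zero by the trace theorem and the boundary condition. Hence

$$\langle F,v^\top\nabla h\rangle=T\langle g,\mathcal Lh\rangle+T\big\langle F,\ v^\top(\nabla^2h)v-\Delta h\big\rangle .\tag{7}$$

The functions $v^\top\nabla h$ and $v^\top(\nabla^2h)v-\Delta h$ have mean zero in $v$. Their norms are $\|\nabla h\|$ and $\sqrt2\|\nabla^2h\|$. We may therefore replace $F$ by $F-g$ in (7).

Set

$$J:=T^2\langle g,-\mathcal Lh\rangle=T^2\|\nabla h\|^2+T^4\|\mathcal Lh\|^2 .$$

By (7), (5) and the Cauchy–Schwarz inequality,

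$$J\le\|F-g\|\big(T\|\nabla h\|+\sqrt2\,T^2\|\mathcal Lh\|\big)\le\|F-g\|\sqrt{3J}.$$

Together with (4), this gives $J\le3(\|f\|^2-\|g\|^2)$. Finally,

$$\|g\|^2=\|h\|^2+2T^2\|\nabla h\|^2+T^4\|\mathcal Lh\|^2\le\|h\|^2-T^2\|\nabla h\|^2+3J .$$

Substituting the bound on $J$ and rearranging proves the lemma. □

### 4.7 Proof of Lemma 4

Write $Z_j=\int_{\mathcal K}e^{-\lambda_j|z|^2/2}dz$, with $\lambda_0=0$.

**Part (a):** For $1\le j<L$, reversibility gives

$$e^{\eta|z_{j+1}|^2/2}\,e^{-\lambda_{j+1}|z_{j+1}|^2/2}\,dz_{j+1}\,\mathcal Q_j(z_{j+1},dz_j)=e^{-\lambda_j|z_j|^2/2}\,dz_j\,\mathcal Q_j(z_j,dz_{j+1}).$$

By Lemma 2(a), the same identity holds for the whole trajectory between $z_{j+1}$ and $z_j$. Apply it for $j=L-1,\dots,1$. The remaining factor $e^{\eta|z_1|^2/2}$ of $W$ cancels $e^{-\lambda_1|z_1|^2/2}$. This proves the claim with $Z=Z_0/Z_L$.

**Part (b):** Let $V(\lambda)=\mathbb E_{\Pi_\lambda}|z|^2$. Its derivative is $-\frac12\mathrm{Var}_{\Pi_\lambda}|z|^2$, so $V$ is nonincreasing and bounded by $\overline V$. Also,

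$$\log\frac{Z_j}{Z_{j+1}}=\frac12\int_{\lambda_j}^{\lambda_{j+1}}V(\lambda)\,d\lambda\le\frac\eta2V(\lambda_j).\tag{8}$$

In particular, $\Pi_{\lambda_{j+1}}\le2\,\Pi_{\lambda_j}$.

We claim that under $\mathbb F$, the law of $z_j$ has $\chi^2$-divergence at most $L^{-2}$ from $\Pi_{\lambda_j}$. This is clear for $j=L$. If it holds for $j+1$, then the density of $z_{j+1}$ with respect to $\Pi_{\lambda_j}$ has squared norm at most $2(1+L^{-2})\le4$. By (2), the $\ell$ steps of $\mathcal Q_j$ reduce the divergence to at most $3\cdot0.9^\ell\le L^{-2}$.

The Poincaré inequality gives $\mathrm{Var}_{\Pi_{\lambda_j}}|z|^2\le4\overline V/\eta$ for $j\ge1$. By the claim and the Cauchy–Schwarz inequality,

$$\big|\mathbb E_{\mathbb F}|z_j|^2-V(\lambda_j)\big|\le\frac2L\sqrt{\overline V/\eta}.$$

Combining this with part (a) and (8), we find

$$\mathrm{KL}(\mathbb F\|\mathbb B)=\log Z-\mathbb E_{\mathbb F}\log W\le\frac\eta2\sum_{j=0}^{L-1}V(\lambda_j)-\frac\eta2\sum_{j=1}^{L}V(\lambda_j)+\sqrt{\eta\overline V}\le\frac{\eta\overline V}2+\sqrt{\eta\overline V}.$$

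Since $\eta\overline V=10^{-9}$, the right side is less than $5\cdot10^{-5}$. Pinsker's inequality gives the bound in total variation.

At the start of every step of $\mathcal Q_j$, the density with respect to $\Pi_{\lambda_j}$ has squared norm at most 4. Hence the KL divergence is at most $\log4$, and

$$\mathbb E|z|^2\le2\big(\overline V^2+4\overline V/\eta\big)^{1/2}\le2\cdot10^5\,\overline V .$$

Summing Lemma 2(c) with $T=\lambda_j^{-1/2}$ over all steps gives the bound $N_0$ of (1). □

## 5 Discussion

### 5.1 Applications

Repeated runs of Algorithm 2 give independent, exactly uniform points. Monte Carlo averages built from them are unbiased, and Monte Carlo tests have their nominal level.

Theorem 2(b) also gives an approximate sampler with a pointwise guarantee. Running the $\delta$-mixer until it succeeds and dilating the result produces a density within a factor $1\pm\mathcal O(\delta)$ of uniform on all of $\mathcal K$, for $\delta\le1/2$. This takes $\widetilde{\mathcal O}(n^2\log(1/\delta))$ expected collisions. Pure differential privacy requires guarantees of this form [MV22].

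### 5.2 Extensions

Our results are stated in a real-number model, and we have not analyzed finite precision. The constants are large and have not been optimized.

The cost in Theorem 1 is $\widetilde{\mathcal O}(mn^2\log(2s))$ as long as $m\le n^{4-\omega}$. Beyond that range, the Gram columns dominate. Checking distant constraints only occasionally, as in [MV19], might reduce this cost, but an exact sampler cannot simply ignore the small probability of a missed collision.

Finally, both the mixer and the annealing passes run the billiard for total time $\widetilde{\mathcal O}(n)$. The mixer does so to obtain a guarantee at every point, and the passes do so to keep their weights concentrated. An approximate sampler needs neither property. We do not know whether exact sampling is inherently more expensive than approximate sampling.

## A Proof of Lemma 2

**Part (a):** For now, kill the trajectory if it meets the boundary tangentially, meets two distinct facets at once, or reaches an accumulation point of collisions.

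Near a transversal collision, describe a state by four quantities: the time $r$ to or from the collision, the point of impact, the tangential velocity $v_\parallel$, and the normal speed $u>0$. By Liouville's theorem, Lebesgue measure on phase space takes the form

$$dr\,dS\,dv_\parallel\,d(u^2/2)\tag{9}$$

on both the incoming and the outgoing side.

Fix a time $t$ and a sequence of $k$ facets. Consider the inputs that produce exactly these collisions during $(0,t)$, and let $u_1,\dots,u_k$ be the incoming normal speeds. The map

$$(x_0,v_0,E_1,\dots,E_k)\longmapsto(x_t,-v_t,u_k^2/2,\dots,u_1^2/2)$$

sends such an input to the input that generates the reversed trajectory. It is therefore a bijection onto the inputs for the reversed sequence of facets.

In the coordinates (9), a collision only exchanges $u_j^2/2$ with $E_j$. So the map preserves Lebesgue measure. It also preserves the energy $\frac12|v|^2+\frac\lambda2|x|^2+\sum_jE_j$, and the density of the input is proportional to $e^{-\text{energy}}$. Hence the law of the surviving trajectories is invariant under time reversal. In particular, at each time the law of the surviving state in the interior is at most $\overline\Pi_\lambda$.

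It remains to show that killing has probability zero. The states whose next contact with the boundary is tangential or lies on two facets form a null set. So do the states whose next contact occurs after a prescribed time. Every free flight contains a rational time. Thus, almost surely, there is no degenerate contact and no collision at a given time.

To rule out accumulation, note that $x_t^\top v_t$ has derivative $|v_t|^2-\lambda|x_t|^2$ during free flight. At a collision with facet $i$ it decreases by $(u+\sqrt{2E})\,b_i\ge\sqrt{2E}$. If $k$ collisions have occurred by time $t$, then

$$\sum_{j=1}^k\sqrt{2E_j}\le x_0^\top v_0-x_t^\top v_t+\int_0^t|v_r|^2\,dr .\tag{10}$$

By the law of large numbers, the left side grows linearly in $k$. On the other hand,

$$|v_t|^2\le|v_0|^2+\lambda|x_0|^2+2\sum_{j\le k}E_j ,$$

and $\mathcal K$ is bounded, so $|x_t^\top v_t|=\mathcal O(\sqrt k)$ almost surely. Infinitely many collisions before a finite time $t'$ would therefore make the integral in (10) infinite. But the expectation of that integral, taken up to $t'$ or the killing time, is at most $nt'$. So killing has probability zero, and stationarity follows.

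**Part (b):** Divide time into intervals of length $\epsilon$, and count only the first collision in each interval. The density of $\overline\Pi_\lambda$ is constant along free flight. By stationarity and (9), the expected contribution of one interval is at most

$$\epsilon\int_{\partial\mathcal K}\psi\,\frac{d\Pi_\lambda}{dx}\,dS\int_0^\infty\big(u+\sqrt{\pi/2}\big)\,u\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du .$$

Each collision is counted once $\epsilon$ is small enough. Fatou's lemma gives the bound for a fixed duration, and averaging over $\tau$ gives the claim.

**Part (c):** By stationarity and data processing, the law of $(x_\tau,v_\tau)$ has KL divergence at most $\kappa$ from $\overline\Pi_\lambda$. The variational formula for the KL divergence gives

$$\mathbb E|v_\tau|^2\le4\kappa+4\log\mathbb E_{v\sim\mathcal N(0,\mathbb I_n)}e^{|v|^2/4}\le4\kappa+2n .$$

Take expectations in (10) at $t=\tau$. The event $\{N\ge j\}$ is independent of $E_j$, so the left side has expectation $\sqrt{\pi/2}\,\mathbb EN\ge\mathbb EN$. On the right side we have $\mathbb E[x_0^\top v_0]=0$, and (6) gives

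$$\mathbb E\int_0^\tau|v_r|^2\,dr=T\,\mathbb E|v_\tau|^2,\qquad T\,\mathbb E[x_\tau^\top v_\tau]=\frac{\mathbb E|x_\tau|^2-\mathbb E|x_0|^2}2 .$$

Combining these relations proves the claim. □
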